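\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\def\R{\mathbb{R}}
\def\a{\alpha}
\def\g{\gamma}
\def\G{\Gamma}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\P{{\cal P}}
\def\A{{\cal A}}
\def\C{{\cal C}}
\def\K{{\cal K}}
\def\D{\Delta}
\def\co{{\rm co}}
\def\cco{\overline{\rm co}\,}
\def\var{{\rm var}}
\def\la{\langle}
\def\ra{\rangle}
\def\up{\uparrow}
\def\hf{\hfill{$\Box$}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\noindent{\bf \Large Abel and Ces\`aro Limits without Convexification in Discrete Time Optimal Control with Free Initial State}

\bigskip
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small {\bf Abstract.} We consider viable deterministic control systems in discrete time with compact state and control sets. A continuous function $\Phi$ of a vector of discounted (Abel) or finite horizon (Ces\`aro) averages is minimized over the controls and the initial states. We prove that the two optimal values have a common limit for all such systems and all continuous costs if and only if every connected component of every set $\{\Phi>c\}$ is convex. The limit is then given by a program over stationary measures with additional zero--one constraints. If the condition fails, one fixed rational map of the square makes the limits differ in either direction, and in other systems the two values follow any two prescribed slowly varying functions with values in a certain interval. We also show that, with $d$ costs, the Abel and Ces\`aro sets of mixtures of $k$ processes have a common limit in all systems if and only if $k\ge d$. Finally, either family of occupational measures can fill the set of stationary measures in the limit while the other does not.}

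\bigskip

\section{Introduction}

In the linear programming (LP) approach to optimal control, a process is replaced by its occupational measure, and the set of these measures is replaced by a convex set described by linear equations. Convexification loses nothing when a single average is minimized. It may matter when several averages enter one nonlinear criterion, as in multiobjective control. Gaitsgory, Parkinson and Shvartsman \cite{GPS} proved that, if the initial state is free, the closed convex hulls of the sets of discounted and of finite horizon occupational measures have the same limit, with no controllability assumption. In the present paper, we determine what remains of this result when the convex hulls are not taken.

As in \cite{GPS}, we study the system
\begin{equation}\label{sys}
y(t+1)=f(y(t),u(t)),\qquad y(t)\in Y,\qquad u(t)\in U(y(t)),\qquad t=0,1,\dots
\end{equation}
The set $Y\subset\R^m$ is nonempty and compact, $U(\cdot)$ is an upper semicontinuous map whose values are compact subsets of a compact metric space $U_0$, and $f$ is continuous. Solutions of \eqref{sys} are called admissible processes. The elements of the compact set
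$$
G:=\{(y,u)\,|\ y\in Y,\ u\in U(y),\ f(y,u)\in Y\}
$$
are called transitions. Every system in the paper is assumed to be viable:

\medskip
A. {\em For each $y\in Y$ there is $u$ with $(y,u)\in G$.}
\medskip

Let $\P(G)$ be the space of probability measures on $G$. Denote by $\G_\a$, $\a\in(0,1)$, and by $\G(S)$, $S=1,2,\dots$, the sets of the measures
$$
(1-\a)\sum_{t=0}^\infty\a^t\delta_{(y(t),u(t))}\qquad{\rm and}\qquad \frac1S\sum_{t=0}^{S-1}\delta_{(y(t),u(t))}
$$
generated by all admissible processes from all initial states. The set of stationary measures is
$$
W:=\Big\{\g\in\P(G)\,\Big|\ \int_G(\ph(f(y,u))-\ph(y))\,\g(dy,du)=0\quad\forall\ph\in C(Y)\Big\}.
$$
The result of \cite[Section 5]{GPS} mentioned above is that
\begin{equation}\label{GPS}
\lim_{\a\up1}\rho_H(\cco\G_\a,W)=\lim_{S\to\infty}\rho_H(\cco\G(S),W)=0,
\end{equation}
where $\rho_H$ is the Hausdorff distance for a metric of weak$^*$ convergence.

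Let $D$ be a nonempty closed convex subset of a Banach space, the main case being $D=\R^d$. Let the {\em cost} $g:G\to D$ and the {\em criterion} $\Phi:D\to\R$ be continuous, and write $\la g,\g\ra:=\int_G g\,d\g$. Consider the optimal control problems
\begin{equation}\label{values}
v_\a:=\min_{\g\in\G_\a}\Phi(\la g,\g\ra),\qquad v(S):=\min_{\g\in\G(S)}\Phi(\la g,\g\ra).
\end{equation}
If $\Phi$ is linear or, more generally, quasiconcave, then \eqref{GPS} implies that $v_\a$ and $v(S)$ have a common limit. We show that the exact requirement is the following.

\medskip
C. {\em For every $c\in\R$, each connected component of $\{x\in D\,|\ \Phi(x)>c\}$ is convex.}
\medskip

Condition C holds for quasiconcave functions and for arbitrary continuous functions of one continuous linear functional. It is preserved under taking the minimum of finitely many functions. We prove that, under Condition C,
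\begin{equation}\label{Res}
\lim_{\a\up1}v_\a=\lim_{S\to\infty}v(S)=\min_{\g\in W^\sharp}\Phi(\la g,\g\ra),
\end{equation}
where the set $W^\sharp$ is obtained from $W$ by adding the zero--one constraints \eqref{Wsharp} below (Theorem \ref{T-suff}). If Condition C fails, then there is an interval within which $v_\a$ and $v(S)$ can be made to follow any two slowly varying functions (Theorem \ref{T-nec}). In particular, neither limit need exist, and if both exist, either may be the larger.

The counterexamples to \eqref{Res} all come from one uncontrolled system on the square $Q:=[0,1]^2$, given by the map
\begin{equation}\label{F}
F(\xi,\eta):=\left(\frac{2\xi}{2\xi+(1-\xi)(1+\eta)^2},\ \frac{2\eta}{1+\eta}\right).
\end{equation}
For instance, suppose that the initial state is chosen to maximize the smaller of the averages of $\xi\eta$ and $(1-\xi)(1-\eta)$. The discounted value tends to $1/5$, the finite horizon value tends to $1/3$, and the maximum over $W$ is $1/2$ (Remark \ref{R-numbers}).

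Two further results concern the sets themselves. With $d$ costs, a common limit is restored in every system by allowing mixtures of $k$ processes if and only if $k\ge d$ (Theorem \ref{T-mix}). Also, it can happen that the convex hull may be omitted in one of the limits in \eqref{GPS} but not in the other, and this can be either of the two (Theorem \ref{T-indep}).

Let us comment on related work. For one cost and a fixed initial state, the Abel and Ces\`aro limits may differ, but they agree if the convergence is uniform in the initial state \cite{LS}; LP bounds for them are given in \cite{BGS}. The discrepancy studied here has a different source, since by \eqref{GPS} no linear criterion detects it. Convergence of non-convexified sets of occupational measures is known under ergodicity type conditions, which make the initial state asymptotically irrelevant and the limit convex (see \cite{Gai} and, for stochastic systems in discrete time, \cite{Gam}). For uncontrolled systems, upper limits of sets of Ces\`aro averages are studied as rotation sets \cite{MZ}, and they need not be convex \cite{JPS}. A variational principle for nonlinear functions of Ces\`aro averages is proved in \cite{BKL}, in the setting of thermodynamic formalism, under convexity of the maximized function or abundance of ergodic measures. We are not aware of an earlier characterization of the criteria for which the limits in \eqref{Res} exist and agree.

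Several tools are borrowed. The use of connectedness of sets of averages is familiar from rotation theory \cite{MZ}. The map \eqref{F} uses the classical fact that the times spent near consecutive saddles of a heteroclinic chain are asymptotically proportional (see \cite{Gau}, \cite{Tak}). Lemma \ref{L-geom} is a variant of Tietze's local characterization of convexity (see \cite{Val}), and weights of small variation were used in dynamic programming in \cite{Ren}.

Section \ref{S-prel} introduces the set $W^\sharp$, and Section \ref{S-suff} proves \eqref{Res}. The map \eqref{F} is analyzed in Section \ref{S-square} and is used in Section \ref{S-nec} to show that Condition C is necessary. Section \ref{S-hull} contains the two results on sets. Three auxiliary lemmas are proved in Section \ref{S-app}.

\section{Preliminaries}\label{S-prel}

We metrize weak$^*$ convergence on the compact space $\P(G)$ by
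$$
\rho(\g,\g'):=\sum_{j=1}^\infty2^{-j}|\la q_j,\g\ra-\la q_j,\g'\ra|,
$$
where the $q_j$ are Lipschitz functions dense in the unit ball of $C(G)$. The map $\g\mapsto\la g,\g\ra$ is affine and takes values in $D$. It is continuous, because a partition of unity approximates $g$ uniformly by functions with finite-dimensional range. In the examples there is no control, $G$ is identified with $Y$, and $f$ is specified only on $Y$; any continuous extension will do.

It is convenient to treat both kinds of averages together. A {\em weight} is a sequence $\theta=(\theta_t)_{t\ge0}$ of nonnegative numbers with sum 1. Put $\theta_{-1}:=0$ and
$$
\var(\theta):=\sum_{t=0}^\infty|\theta_t-\theta_{t-1}|.
$$
For an admissible process $x=(y(\cdot),u(\cdot))$, let $\g_\theta(x):=\sum_{t\ge0}\theta_t\delta_{(y(t),u(t))}$, and let $\G_\theta$ be the set of all these measures. It is compact, since $\g_\theta(\cdot)$ is continuous in the product topology. The sets $\G_\a$ and $\G(S)$ correspond to weights with $\var(\theta)=2(1-\a)$ and $\var(\theta)=2/S$, respectively.

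Let $Y_n$ be the set of states that admissible processes can occupy at time $n$. These sets are nonempty, compact and decreasing. Put $\hat Y:=\bigcap_nY_n$. Every transition from a state of $\hat Y$ leads to $\hat Y$. By compactness, every state of $\hat Y$ is also reached by a transition from $\hat Y$.

If $\g\in W$, then its state marginal is the image of $\g$ under $f$. By induction, this marginal is concentrated on every $Y_n$, and hence on $\hat Y$.

Call a set $B\subset\hat Y$ {\em isolated} if it is open and closed in $\hat Y$ and
$$
y\in B\ \Longleftrightarrow\ f(y,u)\in B\qquad\hbox{for all }(y,u)\in G\hbox{ with }y\in\hat Y.
$$
Finite intersections of isolated sets, and their complements in $\hat Y$, are isolated. The intersection of all isolated sets containing a given point of $\hat Y$ is called a {\em block}. The blocks are compact, they partition $\hat Y$, and no transition joins two different blocks. Define
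\begin{equation}\label{Wsharp}
W^\sharp:=\{\g\in W\,|\ \g(\{y\in B\})\in\{0,1\}\ \hbox{ for every isolated set }B\}.
\end{equation}
For a block $Z$, let $W_Z:=\{\g\in W\,|\ \g(\{y\in Z\})=1\}$.

\begin{Proposition}\label{P-blocks}
The set $W^\sharp$ is compact and is the union of the sets $W_Z$ over all blocks $Z$.
\end{Proposition}

{\bf Proof.} The indicator function of an isolated set is continuous on $\hat Y$, so $W^\sharp$ is closed in $W$. A measure $\g\in W$ satisfies \eqref{Wsharp} if and only if, for each isolated $B$, the support of its state marginal lies in $B$ or in $\hat Y\setminus B$. This means that the support lies in one block. \hf

\medskip

In particular, $W^\sharp=W$ if $\hat Y$ is connected.

For a block $Z$, let $X_Z$ be the set of solutions of \eqref{sys} that are defined for all integers $t$ and have their states in $Z$. It is compact in the product topology, and the shift $(\sigma x)(t):=x(t+1)$ is a homeomorphism of $X_Z$. By Assumption A and the properties of $\hat Y$, each transition $(y,u)$ with $y\in Z$ is the value at time 0 of some $x\in X_Z$. The next lemma is proved in the Appendix.

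\begin{Lemma}\label{L-indec}
The space $X_Z$ is not the union of two disjoint nonempty closed $\sigma$-invariant sets.
\end{Lemma}

\section{Validity of (\ref{Res})}\label{S-suff}

\begin{Theorem}\label{T-suff}
Let $\Phi$ satisfy Condition C. Then, for every system and every cost,
$$
\min_{\g\in\G_\theta}\Phi(\la g,\g\ra)\ \to\ \min_{\g\in W^\sharp}\Phi(\la g,\g\ra)\qquad\hbox{as }\ \var(\theta)\to0.
$$
In particular, \eqref{Res} holds.
\end{Theorem}

The proof rests on two propositions, which do not involve $\Phi$.

\begin{Proposition}\label{P-upper}
If $\var(\theta^k)\to0$, $\g_k\in\G_{\theta^k}$ and $\g_k\to\g$, then $\g\in W^\sharp$.
\end{Proposition}

{\bf Proof.} For $\ph\in C(Y)$, summation by parts gives
$$
\Big|\sum_{t\ge0}\theta_t\big(\ph(y(t+1))-\ph(y(t))\big)\Big|\le\var(\theta)\max_Y|\ph|.
$$
Hence $\g\in W$.

Let $B$ be isolated, and extend its indicator function from $\hat Y$ to some $\ph\in C(Y)$. Consider the transitions $(y,u)$ for which $\ph(y)$ and $\ph(f(y,u))$ are both less than $1/3$ or both greater than $2/3$. They form an open subset of $G$ containing all transitions from $\hat Y$. By compactness, this subset contains all transitions from $Y_n$ for some $n$. Thus, along any admissible process, either $\ph(y(t))<1/3$ for all $t\ge n$, or $\ph(y(t))>2/3$ for all $t\ge n$.

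The total weight of the times $t<n$ is at most $n\,\var(\theta^k)$, which tends to 0. Therefore $\g$ is concentrated on one of the closed sets $\{\ph\le1/3\}$ and $\{\ph\ge2/3\}$. Its state marginal is concentrated on $\hat Y$, so $\g(\{y\in B\})\in\{0,1\}$. \hf

\medskip

For a block $Z$ and a weight $\theta$, let $\Sigma_{Z,\theta}\subset\P(G)$ be the union of the segments $[\g_\theta(x),\g_\theta(\sigma x)]$ over $x\in X_Z$.

\begin{Proposition}\label{P-conn}
The set $\Sigma_{Z,\theta}$ is compact and connected, and $W_Z\subset\cco\Sigma_{Z,\theta}$. Each of its elements is within $\var(\theta)$ of $\G_\theta$ in the total variation norm, and hence in the metric $\rho$.
\end{Proposition}

{\bf Proof.} The set is a continuous image of $X_Z\times[0,1]$, so it is compact. The last assertion holds because the norm of $\g_\theta(x)-\g_\theta(\sigma x)$ is at most $\var(\theta)$.

Suppose that $\Sigma_{Z,\theta}$ is split into two disjoint nonempty closed sets. Each of the segments lies in one of them. Their preimages under $\g_\theta(\cdot)$ then split $X_Z$ into two nonempty closed $\sigma$-invariant sets, contrary to Lemma \ref{L-indec}.

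Let $\g\in W_Z$, and disintegrate it as $\g(dy,du)=\mu(dy)\pi(du|y)$. Consider the Markov chain in which $u(t)$ is drawn from $\pi(\cdot|y(t))$ and $y(t+1)=f(y(t),u(t))$. By the definition of $W$, the law $\mu$ is stationary for this chain. The two-sided stationary chain is a probability measure $\mathbb P$ on $X_Z$ under which each $x(t)$ has law $\g$. Hence $\g=\int\g_\theta(x)\,\mathbb P(dx)\in\cco\Sigma_{Z,\theta}$. \hf

\medskip

{\bf Proof of Theorem \ref{T-suff}.} The function $\phi(\g):=\Phi(\la g,\g\ra)$ is uniformly continuous on $\P(G)$. The set $W^\sharp$ is nonempty by Proposition \ref{P-upper}. Let $\g^*$ minimize $\phi$ on it, and let $Z$ be the block with $\g^*\in W_Z$. Proposition \ref{P-upper} also gives $\liminf\min_{\G_\theta}\phi\ge\phi(\g^*)$ as $\var(\theta)\to0$.

Let us show that, for every $\theta$,
\begin{equation}\label{minSigma}
\min_{\Sigma_{Z,\theta}}\phi\le\phi(\g^*).
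\end{equation}
Otherwise, there is $c>\phi(\g^*)$ such that the connected set $\la g,\Sigma_{Z,\theta}\ra$ lies in $\{\Phi>c\}$, and therefore in one component of this set. This component is convex, so $\phi\ge c$ on $\cco\Sigma_{Z,\theta}$. This is impossible, since $\g^*\in\cco\Sigma_{Z,\theta}$.

From \eqref{minSigma} and the last assertion of Proposition \ref{P-conn}, we obtain $\limsup\min_{\G_\theta}\phi\le\phi(\g^*)$. \hf

\begin{Remark}
{\rm The set $W^\sharp$ in \eqref{Res} cannot be replaced by $W$. If $Y$ consists of two fixed points with costs $1$ and $-1$, and $\Phi(x)=|x|$, then $v_\a=v(S)=1$, while the minimum over $W$ is 0.}
\end{Remark}

\section{Occupational Measures of the Map (\ref{F})}\label{S-square}

The map $F$ leaves invariant the interior of $Q$ and each side of $Q$. The corners
$$
P_0=(0,0),\qquad P_1=(1,0),\qquad P_2=(1,1),\qquad P_3=(0,1)
$$
are fixed. Let $\D$ be the simplex of probability vectors $p=(p_0,p_1,p_2,p_3)$. We identify $p$ with the measure $\sum_ip_i\delta_{P_i}$. Let $E\subset\D$ be the union of the four edges that join the vertices $0$ and $1$, $1$ and $2$, $2$ and $3$, and $0$ and $3$.

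One step of $F$ multiplies $\eta/(1-\eta)$ by 2. It multiplies both $\xi/(1-\xi)$ and $\eta(1-\eta)$ by $2/(1+\eta)^2$. Therefore the compact sets
$$
Q_n:=\{(\xi,\eta)\in Q\,|\ \xi=2^n(1-\xi)\eta(1-\eta)\},\qquad n\in\R,
$$
$$
Q_\infty:=\{(\xi,\eta)\in Q\,|\ (1-\xi)\eta(1-\eta)=0\}
$$
are invariant. The trajectories in the interior of $Q$ are parametrized by the pairs $(\tau,n)\in\R^2$: the trajectory lies in $Q_n$, and $\eta(t)/(1-\eta(t))=2^{t-\tau}$. For large $n$ and $\tau>n$, it starts near $P_0$, spends about $n$ steps near $P_1$ and about $n$ steps near $P_2$, and then tends to $P_3$.

To each kind of average we assign a density $h$ on $[0,\infty)$ and a time scale $T$:
$$
\hbox{Abel: }\ h(r)=e^{-r},\ \ T=-1/\ln\a;\qquad\qquad\hbox{Ces\`aro: }\ h=1_{[0,1]},\ \ T=S.
$$
In both cases $\theta_t=\int_{t/T}^{(t+1)/T}h(r)\,dr$. For $\tau\in\R$ and $\ell\ge0$, let $p^h(\tau,\ell)\in\D$ be the vector of the masses that $h$ gives to the intervals
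\begin{equation}\label{intervals}
(-\infty,\tau-\ell),\qquad[\tau-\ell,\tau),\qquad[\tau,\tau+\ell),\qquad[\tau+\ell,\infty).
\end{equation}
The following lemma is proved in the Appendix. In it, $n^+:=\max\{n,0\}$.

\begin{Lemma}\label{L-itin}
There is a function $\ve(T)$, tending to 0 as $T\to\infty$, with the following properties for both kinds of averages. The occupational measure of the interior trajectory with parameters $(\tau,n)$ is within $\ve(T)$ of $p^h(\tau/T,n^+/T)$. The occupational measure of any trajectory in the boundary of $Q$ is within $\ve(T)$ of $E$.
\end{Lemma}

Denote the set $E\cup\{p^h(\tau,\ell)\,|\ \tau\in\R,\ \ell>0\}$ by $\A$ in the Abel case and by $\C$ in the Ces\`aro case.

\begin{Proposition}\label{P-square}
The sets $\A$ and $\C$ are compact. For the map \eqref{F}, one has $W=\D$ and
$$
\lim_{\a\up1}\rho_H(\G_\a,\A)=\lim_{S\to\infty}\rho_H(\G(S),\C)=0.
$$
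Moreover, let $T_k\to\infty$ and $n_k\in[0,\infty]$, and let $n_k/T_k$ tend to $0$ or to $\infty$. Then every limit of occupational measures, at the time scales $T_k$, of trajectories in $Q_{n_k}$ belongs to $E$.
\end{Proposition}

{\bf Proof.} The function $p^h$ is continuous. Consider a limit $p$ of points $p^h(\tau_k,\ell_k)$.

If $\ell_k\to0$, then $p_1=p_2=0$. If $\ell_k\to\infty$, then along a subsequence at least two of the three endpoints in \eqref{intervals} tend to $\pm\infty$, and $p$ is carried by two consecutive indices. If $\ell_k$ is bounded and $|\tau_k|\to\infty$, then $p$ is a vertex. In all these cases $p\in E$. Conversely, every point of $E$ can be approximated by fixing one of the three endpoints and letting $\ell$ tend to $0$ or to $\infty$.

Thus $\A$ and $\C$ are the closures of the corresponding sets $\{p^h(\tau,\ell)\,|\ \ell>0\}$. The assertions about limits now follow from Lemma \ref{L-itin}. Finally, $W=\cco\C=\D$ by \eqref{GPS}. \hf

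\medskip

We need to separate $\A$ from $\C$ using only two costs. Let $R:=\{0\}\times(-\infty,0]\subset\R^2$, and define affine maps $L_1,L_2:\D\to\R^2$ by
$$
L_1(p):=\Big(p_1-p_2-p_3,\ \frac14-p_3\Big),\qquad L_2(p):=\Big(p_0-p_2,\ \frac13-p_2\Big).
$$

\begin{Proposition}\label{P-ray}
The following relations hold:
$$
0\in L_1(\A),\quad L_1(\C)\cap R=\emptyset;\qquad\qquad0\in L_2(\C),\quad L_2(\A)\cap R=\emptyset.
$$
\end{Proposition}

{\bf Proof.} In the Abel case, $p^h(\ln2,\ln2)=(0,\frac12,\frac14,\frac14)$, and $L_1$ vanishes at this point. In the Ces\`aro case, $p^h(\frac23,\frac13)=(\frac13,\frac13,\frac13,0)$, and $L_2$ vanishes at this point.

Let $p\in\C$ and $L_1(p)\in R$, that is, $p_1-p_2=p_3\ge1/4$. Then $p_1,p_3>0$, so $p\notin E$ and $p=p^h(\tau,\ell)$. The interval $[0,1]$ meets the second and the fourth intervals in \eqref{intervals}, so it contains the third. Hence $p_2=\ell\ge p_1$, a contradiction.

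Let $p\in\A$ and $L_2(p)\in R$, that is, $p_0=p_2\ge1/3$. Again $p\notin E$, so $p=p^h(\tau,\ell)$. Since $p_0>0$, we have $\tau>\ell$ and
\begin{equation}\label{quarter}
p_2=(1-p_0)\,e^{-\ell}(1-e^{-\ell})\le\frac{1-p_0}{4},
\end{equation}
a contradiction. \hf

\begin{Remark}\label{R-numbers}
{\rm The integrals of $(1-\xi)(1-\eta)$ and $\xi\eta$ with respect to $p\in\D$ are $p_0$ and $p_2$. The maximum of $\min\{p_0,p_2\}$ over $W=\D$ is $1/2$. Over $\C$ it is $1/3$, because there $p_0,p_2>0$ implies $p_1\ge p_2$. Over $\A$ it is $1/5$, by \eqref{quarter}, which is an equality for $\ell=\ln2$. These are the numbers quoted in the Introduction.}
\end{Remark}

Below we use the map $b:Q\to\D$ given by
$$
b(\xi,\eta):=\big((1-\xi)(1-\eta),\ \xi(1-\eta),\ \xi\eta,\ (1-\xi)\eta\big).
$$
It satisfies $\la b,p\ra=p$ for $p\in\D$.

\section{Necessity of Condition C}\label{S-nec}

Call a bounded function $a:[1,\infty)\to\R$ {\em slowly varying} if $a(T'_k)-a(T_k)\to0$ whenever $T_k\to\infty$ and $T'_k/T_k$ has a limit in $(0,\infty)$. Constants and $\sin\ln\ln(T+2)$ are examples.

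\begin{Theorem}\label{T-nec}
Suppose that a continuous function $\Phi:D\to\R$ does not satisfy Condition C.

(i) For the map \eqref{F}, there is a cost for which $\lim_{\a\up1}v_\a<\lim_{S\to\infty}v(S)$, and there is a cost for which the opposite strict inequality holds. Both costs are affine in each of the variables $\xi,\eta$.

(ii) There is a compact interval $J$ of positive length with the following property. For any slowly varying functions $a_1,a_2:[1,\infty)\to J$, there are an uncontrolled system with $Y\subset\R^4$ and a cost such that
$$
\lim_{\a\up1}\Big(v_\a-a_1\Big(\frac1{1-\a}\Big)\Big)=0,\qquad\lim_{S\to\infty}\big(v(S)-a_2(S)\big)=0.
$$
\end{Theorem}

The failure of Condition C is used only through the next lemma, which is proved in the Appendix.

\begin{Lemma}\label{L-geom}
Suppose that $\Phi$ does not satisfy Condition C, and let $K\subset[-2,2]^2$ be a nonempty compact set disjoint from $R$. Then there is an affine map $\Lambda:[-2,2]^2\to D$ such that $\Phi(\Lambda(0))<\min_{x\in K}\Phi(\Lambda(x))$.
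\end{Lemma}

{\bf Proof of Theorem \ref{T-nec}.} Let $K$ be the union of the two sets
$$
\big(L_1(\C)\cup L_2(\A)\big)+\{0\}\times[0,1],\qquad\big(L_1(\D)\cup L_2(\D)\big)+(0,1).
$$
It is a compact subset of $[-2,2]^2$. The first set is disjoint from $R$ by Proposition \ref{P-ray}, and the second lies in the open upper half-plane. Take $\Lambda$ from Lemma \ref{L-geom}, and put
$$
c_0:=\Phi(\Lambda(0))\ <\ c_1:=\min_{x\in K}\Phi(\Lambda(x)).
$$
For $i\in\{1,2\}$, $s\in[0,1]$, $y\in Q$ and $\g\in\P(Q)$, define
$$
g_{i,s}(y):=\Lambda\big(L_i(b(y))+(0,s)\big),\qquad\phi_{i,s}(\g):=\Phi(\la g_{i,s},\g\ra).
$$
The function $\phi_{i,s}(\g)$ is jointly continuous in $(s,\g)$. By the choice of $K$,
\begin{equation}\label{safe}
\phi_{1,s}\ge c_1\ \hbox{ on }\C,\qquad\phi_{2,s}\ge c_1\ \hbox{ on }\A\qquad\hbox{for all }s\in[0,1].
\end{equation}
The functions $w_1(s):=\min_\A\phi_{1,s}$ and $w_2(s):=\min_\C\phi_{2,s}$ are continuous. By Proposition \ref{P-ray} and the choice of $K$,
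\begin{equation}\label{ends}
w_i(0)\le c_0,\qquad w_i(1)\ge c_1,\qquad i=1,2.
\end{equation}
Proposition \ref{P-square}, \eqref{safe} and \eqref{ends} show that the costs $g_{1,0}$ and $g_{2,0}$ have the properties stated in (i).

Let us prove (ii) with $J:=[c_0,(c_0+c_1)/2]$. Let $Y$ be the set of the points $(y,s,i)\in Q\times[0,1]\times\{1,2\}$ such that either $y\in Q_\infty$, or
\begin{equation}\label{defY}
y\in Q_n\quad{\rm and}\quad w_i(s)\ge a_i(n)\qquad\hbox{for some integer }n\ge1.
\end{equation}
For each $n$, these two conditions define a closed set, and $(1-\xi)\eta(1-\eta)\le2^{-n}$ on $Q_n$. Hence $Y$ is compact. It is invariant under the dynamics $(y,s,i)\mapsto(F(y),s,i)$. We take the cost $g(y,s,i):=g_{i,s}(y)$.

Consider the discounted problem. Let $\a_k\up1$ and $T_k:=-1/\ln\a_k$. Since $(1-\a_k)T_k\to1$, it suffices to show that $a_1(T_k)\to\bar a$ implies $v_{\a_k}\to\bar a$. Note that $c_0\le\bar a<c_1$.

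{\em Lower bound.} Take an optimal initial state $(y_k,s_k,i_k)$ for $\a_k$. Let $n_k=\infty$ if $y_k\in Q_\infty$, and otherwise let $n_k$ be as in \eqref{defY}. From any subsequence we can extract a further one along which $i_k=i$, $s_k\to s$, $n_k/T_k\to\ell\in[0,\infty]$, and the occupational measures on $Q$ converge to some $p\in\A$. Along it, $v_{\a_k}\to\phi_{i,s}(p)$.

If $i=2$, this limit is at least $c_1$ by \eqref{safe}. If $i=1$ and $\ell\in\{0,\infty\}$, then $p\in E\subset\C$ by Proposition \ref{P-square}, and the limit is again at least $c_1$. If $i=1$ and $0<\ell<\infty$, then slow variation gives
$$
\phi_{1,s}(p)\ge w_1(s)=\lim_kw_1(s_k)\ge\lim_ka_1(n_k)=\bar a.
$$
Thus $\liminf_kv_{\a_k}\ge\bar a$.

{\em Upper bound.} Let $a'\in(\bar a,c_1)$. By \eqref{ends}, there are $s\in[0,1]$ and $p\in\A$ with $\phi_{1,s}(p)=w_1(s)=a'$. By \eqref{safe}, $p\notin E$, so $p=p^h(\tau,\ell)$ with $\ell>0$. Put $n_k:=\lceil\ell T_k\rceil$. Then $a_1(n_k)\to\bar a<w_1(s)$, and hence $Q_{n_k}\times\{(s,1)\}\subset Y$ for large $k$. By Lemma \ref{L-itin}, the occupational measures of the trajectories with parameters $(\tau T_k,n_k)$ converge to $p$. Therefore $\limsup_kv_{\a_k}\le a'$, and we let $a'$ decrease to $\bar a$.

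The proof for $v(S)$ is the same, with $T_k=S_k$ and with the roles of the indices $1,2$ and of the sets $\A,\C$ interchanged. \hf

\begin{Corollary}\label{C-equiv}
For a continuous $\Phi:D\to\R$, Condition C is equivalent to each of the following statements, required for all systems and all costs:

(a) $\lim_{\a\up1}v_\a$ exists;

(b) $\lim_{S\to\infty}v(S)$ exists;

(c) $\liminf_{\a\up1}v_\a\le\limsup_{S\to\infty}v(S)$;

(d) $\liminf_{S\to\infty}v(S)\le\limsup_{\a\up1}v_\a$.
\end{Corollary}

{\bf Proof.} Condition C implies all four statements by Theorem \ref{T-suff}. If it fails, then Theorem \ref{T-nec}(i) contradicts (c) and (d), and Theorem \ref{T-nec}(ii), applied to functions without limits, contradicts (a) and (b). \hf

\medskip

The next corollary shows that standard convex criteria, such as the maximum of two averages or the Euclidean distance to a target point in the plane, do not have these properties.

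\begin{Corollary}
A continuous quasiconvex function $\Phi:\R^d\to\R$ has the properties in Corollary \ref{C-equiv} if and only if it is a function of one linear functional.
\end{Corollary}

{\bf Proof.} Only necessity needs a proof. Let Condition C hold, and let $c$ be such that the closed convex set $\{\Phi\le c\}$ is neither empty nor $\R^d$. Its complement is a union of open half-spaces. Each component of the complement is therefore a proper open convex set containing a half-space, so it is itself an open half-space. Two such components, for the same or for different $c$, are nested or disjoint. Hence all their boundaries are parallel, and $\Phi$ is constant on every hyperplane parallel to them. \hf

\section{Removing the Convex Hulls from (\ref{GPS})}\label{S-hull}

For $M\subset\R^d$, let $\co_kM$ be the set of convex combinations of at most $k$ points of $M$. For $g:G\to\R^d$, the set $\co_k\la g,\G_\theta\ra$ consists of the expected averages obtained by choosing one of $k$ processes at random. By \eqref{GPS} and Carath\'eodory's theorem, the Abel and Ces\`aro versions of this set have the same limit if $k\ge d+1$. The exact threshold is as follows.

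\begin{Theorem}\label{T-mix}
(i) If $k\ge d$, then, for every system and every continuous $g:G\to\R^d$, the sets $\co_k\la g,\G_\theta\ra$ converge to $\co_k\la g,W^\sharp\ra$ in the Hausdorff metric as $\var(\theta)\to0$.

(ii) If $1\le k<d$, then there are a system and a continuous $g:G\to\R^d$ such that $\co_k\la g,\G_\a\ra$ and $\co_k\la g,\G(S)\ra$ converge to different sets.
\end{Theorem}

{\bf Proof.} (i) By Proposition \ref{P-upper}, all limits of points of $\co_k\la g,\G_\theta\ra$ lie in $\co_k\la g,W^\sharp\ra$. Conversely, let $x\in\co_k\la g,W^\sharp\ra$. By Propositions \ref{P-blocks} and \ref{P-conn}, there are blocks $Z_1,\dots,Z_k$ such that $x$ lies in the convex hull of the compact set
$$
M:=\la g,\Sigma_{Z_1,\theta}\ra\cup\dots\cup\la g,\Sigma_{Z_k,\theta}\ra,
$$
which has at most $k$ connected components. The Fenchel--Bunt theorem states that $\co\,M=\co_dM$ if $M\subset\R^d$ has at most $d$ connected components (see \cite[Theorem A.1.3.7]{HL}). Using it for $k=d$, and Carath\'eodory's theorem for $k>d$, we get $x\in\co_kM$. By Proposition \ref{P-conn}, $x$ is within $\var(\theta)\max_G|g|$ of $\co_k\la g,\G_\theta\ra$.

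(ii) Add $k-1$ fixed points outside $Q$ to the system \eqref{F}. Let $g=(L_1\circ b,0)\in\R^2\times\R^{d-2}$ on $Q$, and let the values of $g$ at the new points be the coordinate vectors $e_3,\dots,e_{k+1}$. By Proposition \ref{P-square}, the two limits are
$$
\co_k\big((L_1(\A)\times\{0\})\cup\{e_3,\dots,e_{k+1}\}\big)
$$
and the same set with $\C$ in place of $\A$. Consider the point $(e_3+\dots+e_{k+1})/k$. Any representation of it must use each of $e_3,\dots,e_{k+1}$ with coefficient $1/k$, and the one remaining point must be $0$. By Proposition \ref{P-ray}, this point belongs to the first limit and not to the second. \hf

\medskip

For $k=d=1$, the theorem says that no convexification is needed at all.

\begin{Corollary}
For every system and every $g\in C(G)$, the sets of real numbers $\la g,\G_\a\ra$ and $\la g,\G(S)\ra$ converge in the Hausdorff metric to
$$
\bigcup_Z\Big[\min_{\g\in W_Z}\la g,\g\ra,\ \max_{\g\in W_Z}\la g,\g\ra\Big],
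$$
where the union is taken over all blocks.
\end{Corollary}

One might still expect that, if one of the families $\G_\a$ and $\G(S)$ converges to the whole of $W$, then so does the other. This fails in both directions.

\begin{Theorem}\label{T-indep}
There are two uncontrolled systems, in each of which $W$ is a three-dimensional simplex and both $\G_\a$ and $\G(S)$ converge in the metric $\rho_H$, with the following properties. In the first, the limit of $\G(S)$ is $W$ and the limit of $\G_\a$ is not. In the second, the limit of $\G_\a$ is $W$ and the limit of $\G(S)$ is not.
\end{Theorem}

{\bf Proof.} Let $\K$ be one of the closed cones
$$
\K_1:=\{(n,n')\in[0,\infty)^2\,|\ n\ge n'\},\qquad\K_2:=\{(n,n')\in[0,\infty)^2\,|\ 2n'\ge3n\}.
$$
Consider the sequences
$$
\omega=i^{\,r}j^{\,n}k^{\,n'}l^{\,\infty}\in\{0,1,2,3\}^{\{0,1,\dots\}},
$$
where powers denote repetition, $(i,j,k,l)$ is a permutation of $(0,1,2,3)$, the numbers $r,n,n'$ are nonnegative integers, and either $rnn'=0$ or $(n,n')\in\K$. The set of these sequences is invariant under the shift. It is closed: the property that each letter occupies an interval of times passes to limits, and a limit containing all four letters has the same $r,n,n'$ as all nearby sequences of the set. Identify this set with a compact $Y\subset\R$ by the injective map $\omega\mapsto\sum_t\omega_t5^{-t}$, and let $f$ be the shift.

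The four constant sequences are fixed points, and we identify $\D$ with the probability measures on them. If the first change of letter after time $t$ occurs at time $t+s$, then $y(t)$ is within $4\cdot5^{-s}$ of the fixed point $\omega_t^\infty$. There are at most three changes, so the sum of these distances over $t$ is bounded by an absolute constant. Hence, as $T\to\infty$, the occupational measure is uniformly close to the vector $p\in\D$ of the total weights of the four letters. If all coordinates of $p$ are positive, then $(n,n')/T$ equals
\begin{equation}\label{pairs}
(p_j,p_k)\quad\hbox{(Ces\`aro)},\qquad\Big(\ln\frac{p_j+p_k+p_l}{p_k+p_l},\ \ln\frac{p_k+p_l}{p_l}\Big)\quad\hbox{(Abel)}.
\end{equation}

It follows that each family converges to the union of the boundary of $\D$ and the set of those interior points for which the pair \eqref{pairs} lies in $\K$ for some permutation. Indeed, there are no other limit points because $\K$ is closed. The interior points just described are approximated for all large $T$ by rounding the required lengths to integers, keeping $(n,n')$ in $\K$. The boundary is approximated by the sequences with at most three letters, whose lengths are unrestricted. By \eqref{GPS}, $W=\D$.

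Let $\K=\K_1$. Any $p$ can be ordered so that $p_j\ge p_k$, so the Ces\`aro limit is $\D$. For the barycenter of $\D$, the Abel pair is $(\ln\frac32,\ln2)\notin\K_1$ for every permutation. Hence the Abel limit is not $\D$.

Let $\K=\K_2$. For the barycenter, the Ces\`aro pair is $(\frac14,\frac14)\notin\K_2$, so the Ces\`aro limit is not $\D$. Given an interior point $p$, choose the permutation so that $p_l\le p_j\le p_k$, and put $z:=p_k/p_l\ge1$. The first component of the Abel pair is at most $\ln\frac{1+2z}{1+z}$, and the second is $\ln(1+z)$. The pair lies in $\K_2$, because
$$
(1+z)^5-(1+2z)^3=(z^5-z)+2(z^3-z^2)+5z^4\ge0.
$$
Hence the Abel limit is $\D$. \hf

\section{Appendix}\label{S-app}

{\bf Proof of Lemma \ref{L-indec}.} Suppose that $X_Z=X^0\cup X^1$ is such a union. In a metric for the product topology, the distance between $X^0$ and $X^1$ is positive. Let $Z^i$ be the set of the states at time 0 of the elements of $X^i$. The sets $Z^0,Z^1$ are nonempty and compact, and they cover $Z$.

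They are also disjoint. Indeed, suppose that $x^0\in X^0$ and $x^1\in X^1$ have the same state at time 0. Let $x\in X_Z$ agree with $x^0$ for $t<0$ and with $x^1$ for $t\ge0$. The distance between $\sigma^nx$ and $\sigma^nx^1$ tends to 0 as $n\to+\infty$, so $x\in X^1$. Letting $n\to-\infty$ gives $x\in X^0$ in the same way, which is impossible.

Every transition from $Z$ occurs in some element of $X_Z$, so no transition joins $Z^0$ and $Z^1$ in either direction. Since $G$ is compact, the same is true of some disjoint open neighborhoods $O^0,O^1$ of these sets in $\hat Y$. The block $Z$ is an intersection of isolated sets, so by compactness there is an isolated set $B$ with $Z\subset B\subset O^0\cup O^1$. Then $B\cap O^0$ is open and closed in $\hat Y$, and no transition within $\hat Y$ enters or leaves it. It is thus an isolated set that contains $Z^0$ and is disjoint from $Z^1$. This contradicts the definition of a block. \hf

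\bigskip

{\bf Proof of Lemma \ref{L-itin}.} Along the interior trajectory with parameters $(\tau,n)$,
$$
|\eta(t)-1_{\{t\ge\tau\}}|\le2^{-|t-\tau|},\qquad\tfrac14\,2^{-|t-\tau|}\le\eta(t)(1-\eta(t))\le2^{-|t-\tau|}.
$$
Put $z_t:=n-|t-\tau|$. The equation of $Q_n$ gives $2^{z_t-2}\le\xi(t)/(1-\xi(t))\le2^{z_t}$, and therefore
$$
|\xi(t)-1_{\{z_t\ge0\}}|\le4\cdot2^{-|z_t|}.
$$
The sums over $t$ of $2^{-|t-\tau|}$ and of $2^{-|z_t|}$ are bounded independently of $\tau$ and $n$.

Let $\bar y(r)$ be equal to $P_0,P_1,P_2,P_3$ on the four intervals \eqref{intervals} with $\ell=n^+$. This function has at most three jumps, and away from them it equals $(1_{\{|r-\tau|\le n\}},1_{\{r\ge\tau\}})$. Consequently, for an absolute constant $M_0$,
\begin{equation}\label{L1}
\int_0^\infty|y(\lfloor r\rfloor)-\bar y(r)|\,dr\le M_0.
\end{equation}
On each side of $Q$, the varying coordinate $\zeta$ evolves so that $\zeta/(1-\zeta)$ is doubled at every step or halved at every step. Hence \eqref{L1} also holds for boundary trajectories, with a function $\bar y$ whose values are the two ends of the side.

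For a Lipschitz function $q$, the occupational measure $\g$ satisfies
$$
\la q,\g\ra=\frac1T\int_0^\infty h(r/T)\,q(y(\lfloor r\rfloor))\,dr.
$$
Since $h\le1$, replacing $y(\lfloor r\rfloor)$ by $\bar y(r)$ changes this number by at most $M_0\,{\rm Lip}(q)/T$. The replacement turns $\g$ into $p^h(\tau/T,n^+/T)$ for an interior trajectory, and into a point of $E$ for a boundary trajectory. We may therefore take $\ve(T):=\sum_j2^{-j}\min\{2,M_0\,{\rm Lip}(q_j)/T\}$. \hf

\bigskip

{\bf Proof of Lemma \ref{L-geom}.} Let $O$ be a nonconvex component of $\{\Phi>c\}$. It is connected and relatively open in the convex set $D$, so any two of its points are joined by a polygonal line in $O$. Take two points of $O$ whose segment is not contained in $O$, and join them by such a line with the fewest segments. Its first three vertices $x^0,x^1,x^2$ satisfy
$$
[x^0,x^1]\cup[x^1,x^2]\subset O,\qquad[x^0,x^2]\not\subset O.
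$$
They are not collinear, so they span a triangle $\Theta\subset D$. Since $O$ is a component, $\Phi\le c$ at some point of $[x^0,x^2]$.

Choose $c'>c$ smaller than the minimum of $\Phi$ on $[x^0,x^1]\cup[x^1,x^2]$, and put
$$
N:=\{x\in\Theta\,|\ \Phi(x)\le c'\}.
$$
This compact set does not meet those two sides. By continuity of $\Phi$, it contains relatively interior points of $\Theta$.

Introduce affine coordinates $(x_1,x_2)$ in the plane of $\Theta$ such that $x_2=0$ on $[x^0,x^2]$ and $x_2\ge0$ on $\Theta$. Fix $\ve>0$ with $\ve\max_\Theta x_1^2<\max_Nx_2$, and let $z$ maximize $H(x):=x_2+\ve x_1^2$ on $N$. Then $z_2>0$, so $z$ is a relatively interior point of $\Theta$. For $\delta>0$, define
$$
\Lambda(x):=(z_1+\delta x_1,\ z_2-2\ve z_1\delta x_1+\delta^3x_2).
$$
For small $\delta$, this map sends $[-2,2]^2$ into $\Theta$. Moreover,
\begin{equation}\label{H}
H(\Lambda(x))-H(z)=\delta^2(\ve x_1^2+\delta x_2).
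\end{equation}
Since $K$ is compact and disjoint from $R$, there is $r>0$ such that every $x\in K$ satisfies $x_2>0$ or $|x_1|\ge r$. If also $2\delta<\ve r^2$, then \eqref{H} is positive on $K$, and so $\Lambda(K)\cap N=\emptyset$. Thus $\Phi(\Lambda(x))>c'\ge\Phi(z)=\Phi(\Lambda(0))$ for all $x\in K$. \hf

\end{document}
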